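# Linear Programming Formulations of Recovery Risk Measures: Lower Bounds for Joint Asset–Liability Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known linear programs for recovery risk measures contain separate constraints for every pair of a scenario and a recovery regime. We ask how much of this repetition can be avoided. We consider $S$ equiprobable scenarios and formulations that are valid jointly in $[0,1]$-valued assets and liabilities, with arbitrary auxiliary variables and uniform error $\varepsilon$. For Recovery Average Value at Risk with $l$ equally spaced regimes, taken from any $C^2$ level function with positive second derivative, the minimal number of inequalities is $\Theta(Sl)$ when $S\ge Cl$ and $\varepsilon\le cl^{-8}$. The known program is thus optimal up to a constant factor, at an accuracy independent of $S$. We then treat common-scale optimized certainty equivalents (OCEs) whose utility is $C^2$ with nonzero curvature near the origin, including the entropic and truncated-quadratic families. For each such family we construct a level function that requires $\Omega(Sl^{1/3}/\log^2l)$ inequalities when $S\ge l^5$ and $\varepsilon\le cl^{-2}$. With a continuum of recovery levels and large $S$, both bounds give a cost per scenario that is polynomial in $1/\varepsilon$. Joint validity is essential: for one fixed liability vector, uniformly Lipschitz utilities and large $S$, $O(\log(1/\varepsilon))$ inequalities per scenario suffice.

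**Keywords:** Recovery risk measures, Optimized certainty equivalents, Extended formulations, Nonnegative rank

## 1. Introduction

A recovery risk measure tests assets $A$ against each fraction $r$ of the liabilities $L$, with a risk criterion that depends on $r$. Plückebaum and Weber [1] take these criteria to be OCEs. They identify regimes that can be deleted, and they approximate the remaining ones by linear programs. With $S$ scenarios and $l$ regimes, their program has $O(Sl)$ inequalities for Recovery Average Value at Risk (RecAV@R), where it is the program of [3]. For $C^2$ utilities and accuracy $\varepsilon$ it has $O(Sl\varepsilon^{-1/2})$ inequalities.

A regime that cannot be deleted might still share its constraints with other regimes. All the positions $A-rL$ lie in the plane spanned by $A$ and $L$, and auxiliary variables can shrink a linear description exponentially. One might therefore hope for a cost per scenario that is polylogarithmic in $l$ and $1/\varepsilon$. We show that this is impossible for formulations that are valid jointly in assets and liabilities. The risk constraints in [1, 3] have this property. It is needed when liabilities are decision variables, or when liability data may enter only affinely through the right-hand side.

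Our main result, Theorem 3.2.1, shows that the RecAV@R program is optimal up to a constant factor for equally spaced regimes from any $C^2$ level function with $\gamma''>0$, provided that $S\ge Cl$. This remains true if an error of order $l^{-8}$ is allowed, however large $S$ is. Our second result, Theorem 4.2.2, concerns smooth common-scale families, including all power-divergence OCEs of [1]. For a suitable level function, $S\ge l^5$ and error of order $l^{-2}$, it gives the bound $Sl^{1/3}/\log^2l$. With a continuum of recovery levels and large $S$, the two results require $\Omega(\varepsilon^{-1/8})$ and $\Omega(\varepsilon^{-1/6}/\log^2(1/\varepsilon))$ inequalities per scenario, respectively. We do not claim that these exponents are optimal. The bounds concern formulations of the risk functional, and not programs tailored to one return matrix.

Section 2 defines formulations and proves a lemma used in both lower bounds. Section 3 treats RecAV@R, and Section 4 treats smooth utilities. Section 5 shows that the bounds fail for fixed liabilities, and Section 6 concludes. Two auxiliary proofs are given in the appendix.

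### 1.1. Related Literature

The closest work is that on recovery risk measures, which were introduced in [2]. Munari, Plückebaum and Weber [3] obtain the RecAV@R program from the Rockafellar–Uryasev formula [5], and [1] extends it to the OCEs of Ben-Tal and Teboulle [4]. These papers give upper bounds only. We know of no earlier size bound for recovery risk measures that goes beyond the dimension.

A second line of work constructs small lifted descriptions. Ben-Tal and Nemirovski [6] approximate the second-order cone with $O(\log(1/\varepsilon))$ inequalities per coordinate and prove a matching lower bound. Ye and Xie [7] give polylogarithmic approximations of the exponential cone on bounded ranges. Goemans [8] describes the permutahedron through sorting networks; see also [9]. Our results rule out polylogarithmic analogues for recovery risk measures, while Section 5 is a direct application of [8].

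The proofs start from the factorization method of Yannakakis [10], in the approximate form of Braun, Fiorini, Pokutta and Steurer [11]. Treating the factors as densities with few strongly biased coordinates is an idea of Chan, Lee, Raghavendra and Steurer [12]. A result in the same spirit as Theorem 3.2.1 is the optimality of Balas's disjunctive formulation [13]. We also use McDiarmid's inequality [14], the Chebyshev ridge functions of Logan and Shepp [15], and the level-one inequality for Boolean functions [16]. The additional difficulty here is to keep the full factor $S$ when the error is much larger than the contribution of a single scenario.

## 2. Linear Formulations of Recovery Risk Measures

This section fixes the model and reduces size bounds to statements about nonnegative factorizations. Throughout, $c$ and $C$ denote positive constants that do not depend on $S$, $l$ or $\varepsilon$.

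### 2.1. Recovery OCE Risk Measures

Let $\mathcal U_0$ be the class of closed, concave, nondecreasing functions $u$ with $u(0)=0$ and $1\in\partial u(0)$. For $u\in\mathcal U_0$ and bounded $X$, set
$$
\rho_u(X)=\inf_{m\in\mathbb R}\{-m-\mathbb E\,u(X-m)\}.
$$
If $|X|\le1$ and $u$ is finite on $[-2,2]$, the infimum is attained in $[-1,1]$ [1, Lemma 2.1.2].

We work with $S$ equiprobable scenarios and write $\mathbb E_S$ and $\operatorname{Var}_S$ for the scenario mean and variance. Positions $(A,L)$ range over $\mathcal B=[0,1]^S\times[0,1]^S$. Let $(u_\alpha)$ be a pointwise nondecreasing family in $\mathcal U_0$, let $\gamma$ be a nondecreasing level function on $[0,1]$, and put $r_k=k/l$. Define
$$
R_r(A,L)=\rho_{u_{\gamma(r)}}(A-rL),\qquad F_\gamma=\sup_{r\in[0,1]}R_r,\qquad F_{\gamma,l}=\max_{1\le k\le l}R_{r_k}.
$$
Then $F_\gamma(A,L)$ is the Recovery OCE of $(A-L,L)$, and $F_{\gamma,l}$ is the finite specification with regimes $(r_k,\gamma(r_k))$ [1, Proposition 2.3.1]. The ordering of the utilities and cash invariance give, for every $N\in\mathbb N$,
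$$
\max_{0\le k\le N}R_{k/N}\le F_\gamma\le\max_{0\le k\le N}R_{k/N}+1/N. \tag{2.1}
$$

RecAV@R corresponds to $u_\alpha(x)=\min\{x,0\}/\alpha$. In this case, with $W=-X$,
$$
\rho_{u_\alpha}(X)=\min_m\Big\{m+\frac{\mathbb E_S(W-m)^+}{\alpha}\Big\}=\max\Big\{\frac{\langle z,W\rangle}{\alpha S}:z\in[0,1]^S,\ \sum_sz_s=\alpha S\Big\}. \tag{2.2}
$$

### 2.2. Approximate Formulations and Nonnegative Factorizations

**Definition 2.2.1.** Let $F$ be a function on a cube. An *$\varepsilon$-formulation* of $F$ is a polyhedron $Q$ in variables $(x,T,v)$ whose projection on $x$ is the cube, and for which
$$
\widehat F(x):=\min\{T:(x,T,v)\in Q\text{ for some }v\}
$$
satisfies $|\widehat F-F|\le\varepsilon$. Its *size* is its number of inequalities. Equations and auxiliary variables are not counted. The minimal size is denoted by $\operatorname{size}_\varepsilon(F)$.

The risk constraints of [1, Proposition 4.1.2], together with the bounds defining $\mathcal B$, are a formulation in $x=(A,L)$. Every formulation on $\mathcal B$ has size at least $2S$, because the $2^{2S}$ vertices of $\mathcal B$ have distinct faces of $Q$ as preimages. We may therefore assume in both lower bounds that $l$ is large.

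**Lemma 2.2.2** ([10, 11]). *If $F$ has an $\varepsilon$-formulation of size $n-1$, there are nonnegative Borel functions $a_j,b_j$ such that, for all $x$ and all affine $\psi\le F$,*
$$
F(x)-\psi(x)\le\sum_{j=1}^na_j(\psi)b_j(x)\le F(x)-\psi(x)+2\varepsilon .
$$

*Proof.* The inequality $T+\varepsilon-\psi(x)\ge0$ is valid on $Q$. By Farkas's lemma, its left side agrees on $Q$ with a nonnegative combination of the $n-1$ slacks and the constant $1$. Evaluate this identity at a point $(x,\widehat F(x),v)\in Q$. Choosing the multipliers and $v$ of minimal Euclidean norm gives Borel functions. ∎

### 2.3. Sparse Parts of a Factorization

Let $d_H$ denote Hamming distance. Set $\operatorname{ent}(p)=p\log(e/p)$, which is increasing and concave on $[0,1]$. The next lemma shows that terms which are rarely active contribute little on average. Its constant does not depend on the dimension or on the number of terms.

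**Lemma 2.3.1** (Sparse sums). *Let $\nu\in(0,1)$. Let $(\xi,\upsilon)$ be a random pair in which $\xi$ has $M$ independent coordinates, and let $\xi'$ be a copy of $\xi$ independent of the pair. Suppose that $\Psi(x,y)=\sum_ja_j(x)b_j(y)$ is a finite sum with values in $[0,2]$, and that*
$$
\mathbb E[\Psi(x,\upsilon)\mid\xi]\le\nu+d_H(x,\xi)/M\qquad\text{for all }x .
$$
*Then, with $p_j=\mathbb P(a_j(\xi)\ne0)$ and $C_\nu$ depending only on $\nu$,*
$$
\mathbb E\,\Psi(\xi',\upsilon)\le2\nu+C_\nu\Big(\frac1M\sum_j\operatorname{ent}(p_j)\Big)^{1/2}.
$$

*Proof.* Fix a set $J$ of indices. The functions $\Psi(x,\cdot)$ with $\{j:a_j(x)\ne0\}=J$ lie in a supremum-norm ball of radius $2$ in a space of dimension at most $|J|$. By the volume argument, they split into at most $(1+8/\nu)^{|J|}$ classes of diameter at most $\nu$. Doing this for every $J$ partitions the range of $\xi$. The partition has Shannon entropy
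$$
H\le\big(1+\log(1+8/\nu)\big)\sum_j\operatorname{ent}(p_j).
$$

Let $G$ be a class of positive probability. McDiarmid's inequality [14] for the function $d_H(\cdot,G)$ gives
$$
\mathbb P(\xi\in G)\le\exp\big(-2(\mathbb E\,d_H(\xi,G))^2/M\big).
$$
For $x\in G$ we have
$$
\mathbb E[\Psi(x,\upsilon)\mid\xi]\le\nu+\inf_{x'\in G}\mathbb E[\Psi(x',\upsilon)\mid\xi]\le2\nu+d_H(\xi,G)/M .
$$
Hence $\mathbb E\,\Psi(x,\upsilon)\le2\nu+(-\log\mathbb P(\xi\in G)/(2M))^{1/2}$. Averaging over $x=\xi'$ and using Jensen's inequality yields the bound $2\nu+(H/(2M))^{1/2}$. ∎

## 3. Optimal Size of Formulations for Recovery AV@R

We first prove a lower bound for a family of matrices in which a sign is reversed across the block diagonal. We then realize these matrices by asset–liability positions.

### 3.1. A Family of Slack Matrices

Let $M=hB$, and split $\{1,\dots,M\}$ into $h$ blocks of size $B$. A *selection* $y=((s_t,e_t))_{t\le h}$ consists of one coordinate $s_t$ from each block and one sign $e_t\in\{\pm1\}$. The selection $-y$ has all signs reversed. For $\sigma\in\{\pm1\}^M$, set
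$$
D(\sigma,y)=\frac1h\#\{t:\sigma_{s_t}\ne e_t\}.
$$
Unless stated otherwise, $\sigma$ and $y$ are independent and uniform. In particular, $\mathbb E_\sigma D(\sigma,y)=1/2$ for every $y$. For $1\le k,i\le l$, put $\varsigma_{ki}=1$ if $k\ge i$ and $\varsigma_{ki}=-1$ otherwise.

**Lemma 3.1.1.** *Let $q_1,\dots,q_l$ be probability densities on $\{\pm1\}^M$ bounded by $K\ge3$. Set*
$$
c_{ks}=\mathbb E[q_k(\sigma)\sigma_s],\qquad g_k(y)=\mathbb E[q_k(\sigma)\mid D(\sigma,y)=0].
$$
*There is a set $E$ of selections, empty if $h=1$, with $\mathbb P(y\in E)\le C(lK+l^2\log^2K)/B^2$ and the following property. Every $y\notin E$ has a component $(s,e)$ such that*
$$
|g_k(\varsigma y)-1-\varsigma e\,c_{ks}|\le1/8\qquad\text{for all }k\text{ and }\varsigma=\pm1 .
$$

*Proof.* See Appendix A.1. ∎

**Proposition 3.1.2.** *There are absolute constants $c_1>0$ and $l_0$ such that the following holds. Let $l\ge l_0$, and suppose that $h=1$ or $B=l^4$. Let $d_{ki}\in[0,\Delta]$ with $d_{ii}=1$, and let $\eta\le1/(3200\,l^2\Delta)$. If nonnegative functions $a_{jk},b_{ji}$ satisfy*
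$$
d_{ki}D(\sigma,\varsigma_{ki}y)\le\sum_{j=1}^na_{jk}(\sigma)b_{ji}(y)\le d_{ki}D(\sigma,\varsigma_{ki}y)+\eta \tag{3.1}
$$
*for all $k,i,\sigma,y$, then $n\ge c_1lM$.*

*Proof.* We may assume $n\le lM$.

*Step 1: Sparse sums on the diagonal.* Draw $y$ by reading the signs of $\sigma$ at uniformly chosen coordinates $s_t$. Under this coupling,
$$
\mathbb E[D(\sigma',y)\mid\sigma]=d_H(\sigma',\sigma)/M,\qquad D(\sigma,y')\le d_H(y',y)/h
$$
for all fixed $\sigma'$ and $y'$. Lemma 2.3.1 with $\nu=1/100$ therefore applies in either variable. It gives an absolute constant $c_0>0$ with the following property. If $\Psi=\sum_ja_j(\sigma)b_j(y)$ satisfies $0\le\Psi\le D+\eta$, then for independent $\sigma$ and $y$,
$$
\sum_j\operatorname{ent}(\mathbb P(a_j\ne0))\le c_0M\quad\text{or}\quad\sum_j\operatorname{ent}(\mathbb P(b_j\ne0))\le c_0h\quad\Longrightarrow\quad\mathbb E\Psi\le\frac1{20}. \tag{3.2}
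$$

*Step 2: Truncation.* Let $K=l^{3/2}$. Choose $\tau_{jk}\ge0$ with $\mathbb P(a_{jk}>\tau_{jk})\le1/K\le\mathbb P(a_{jk}\ge\tau_{jk})$, and set
$$
\tilde a_{jk}=\min\{a_{jk},\tau_{jk}\},\qquad w_{jk}=\mathbb E\tilde a_{jk},\qquad q_{jk}=\tilde a_{jk}/w_{jk}.
$$
If $w_{jk}=0$, take $q_{jk}=1$. Then $q_{jk}\le K$. For each $j$, Lemma 3.1.1 applied to $q_{j1},\dots,q_{jl}$ provides $c_{jks}$, $g_{jk}$ and a set $E_j$.

For large $l$ we have $n\operatorname{ent}(1/K)\le c_0M$. Apply (3.2) to $\sum_j(a_{ji}-\tau_{ji})^+b_{ji}$. Together with the lower bound in (3.1), this gives
$$
\mathbb E\sum_jw_{ji}b_{ji}(y)\ge\frac12-\frac1{20}\qquad\text{for every }i. \tag{3.3}
$$

*Step 3: Discarding three kinds of terms.* Put $W_j=\sum_kw_{jk}$, and call $k$ *heavy for $j$* if $w_{jk}>W_j/(20l\Delta)$. Fix $i$.

(a) Averaging (3.1) over $\sigma$ and summing over $k$ gives $\sum_jW_jb_{ji}(y)\le l\Delta$. The terms $j$ for which $i$ is not heavy therefore contribute at most $1/20$ to (3.3).

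(b) Averaging (3.1) over $\{\sigma:D(\sigma,\varsigma_{ki}y)=0\}$ gives
$$
\sum_jw_{jk}\,g_{jk}(\varsigma_{ki}y)\,b_{ji}(y)\le\eta\qquad\text{for every }k .
$$
If $k$ is heavy for $j$ and $g_{jk}(\varsigma_{ki}y)>1/8$, then $w_{ji}\le W_j\le160\,l\Delta\,w_{jk}g_{jk}(\varsigma_{ki}y)$. The pairs $(j,y)$ for which such a $k$ exists therefore contribute at most $160\,l^2\Delta\eta\le1/20$.

(c) If $h=1$, every $E_j$ is empty. If $B=l^4$, then $\mathbb P(E_j)\le Cl^{-11/2}$ and $n\le hl^5$, so $\sum_j\operatorname{ent}(\mathbb P(E_j))\le c_0h$ for large $l$. By (3.2) applied to $\sum_j\tilde a_{ji}b_{ji}\mathbf 1_{E_j}$, the pairs with $y\in E_j$ contribute at most $1/20$.

Let $I_j$ be the set of indices $i$ for which some pair $(j,y)$ survives (a)–(c). We have shown that
$$
\sum_{j:\,i\in I_j}w_{ji}\,\mathbb Eb_{ji}\ge\frac3{10}\qquad\text{for every }i. \tag{3.4}
$$

*Step 4: A biased coordinate serves at most two regimes.* Define
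$$
\mathcal S_j=\{s:|c_{jks}|\ge3/4\text{ for every }k\text{ that is heavy for }j\}.
$$
Suppose that $(j,y)$ survives for the index $i$, and let $(s,e)$ be the component of $y$ given by Lemma 3.1.1. For every heavy $k$ we have $g_{jk}(\varsigma_{ki}y)\le1/8$, and hence $\varsigma_{ki}\,e\,c_{jks}\le-3/4$. Thus $s\in\mathcal S_j$. Since $i$ is itself heavy, it is the least heavy $k$ with $e\,c_{jks}<0$. So $(j,s,e)$ determines $i$, and
$$
|I_j|\le2|\mathcal S_j|. \tag{3.5}
$$

*Step 5: Terms with many biased coordinates are rarely active.* For $i\in I_j$, set
$$
G_{ji}=\Big\{\sigma:\sum_{s\in\mathcal S_j}\operatorname{sgn}(c_{jis})\sigma_s\ge|\mathcal S_j|/2\Big\}.
$$
Hoeffding's inequality gives $\mathbb P(G_{ji})\le e^{-|\mathcal S_j|/8}$. Under the density $q_{ji}$, the nonnegative variable $1-|\mathcal S_j|^{-1}\sum_{s\in\mathcal S_j}\operatorname{sgn}(c_{jis})\sigma_s$ has mean at most $1/4$. Markov's inequality thus gives $\mathbb E[q_{ji}\mathbf 1_{G_{ji}}]\ge1/2$.

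By (3.4), the sum $\sum_{j:\,i\in I_j}\tilde a_{ji}\mathbf 1_{G_{ji}}b_{ji}$ has mean at least $3/20$. Hence (3.2) forces
$$
\sum_{j:\,i\in I_j}\operatorname{ent}\big(e^{-|\mathcal S_j|/8}\big)>c_0M\qquad\text{for every }i .
$$
Sum over $i$, and use (3.5) and the bound $t(1+t)e^{-t}\le1$ for $t\ge0$. This gives
$$
c_0lM<\sum_j2|\mathcal S_j|\Big(1+\frac{|\mathcal S_j|}8\Big)e^{-|\mathcal S_j|/8}\le16n . \qquad∎
$$

### 3.2. The Lower Bound

**Theorem 3.2.1** (Optimal size for RecAV@R). *Consider the AV@R utilities and a nondecreasing $C^2$ level function $\gamma:[0,1]\to(0,1)$ with $\gamma''>0$. There are $c,C>0$, depending only on $\gamma$, such that for $S\ge Cl$ and $0\le\varepsilon\le cl^{-8}$, every function $F$ on $\mathcal B$ with $F_{\gamma,l}\le F\le F_\gamma$ satisfies*
$$
\operatorname{size}_\varepsilon(F)\ge c\,Sl .
$$
*In particular, $\operatorname{size}_\varepsilon(F_{\gamma,l})=\Theta(Sl)$ in this range.*

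*Proof.* The minimization formula in (2.2) gives an exact formulation of $F_{\gamma,l}$ of size $2Sl+l+4S$, which is the program of [3]. For the lower bound, we construct positions at which all $l$ regimes are active at once.

*Step 1: A convex minorant of $\gamma$.* For $i=1,\dots,l$, set
$$
\mu_i=\int_{r_{i-1}}^{r_i}\gamma''(t)\,dt,\qquad\bar r_i=\frac1{\mu_i}\int_{r_{i-1}}^{r_i}t\,\gamma''(t)\,dt .
$$
Then $r_{i-1}<\bar r_i<r_i$, $c\le l\mu_i\le C$ and $r_i-\bar r_i\ge c/l$. Taylor's formula and Jensen's inequality give
$$
\gamma(0)+\gamma'(0)r+\sum_i\mu_i(r-\bar r_i)^+\le\gamma(r), \tag{3.6}
$$
with equality at every $r=r_k$.

*Step 2: The positions.* Let $\beta=\frac14\min\{\gamma(0),1-\gamma(1)\}$ and $g=\lfloor\beta S/l\rfloor$. The assumption $S\ge Cl$ ensures $g\ge1$. Put
$$
B=\min\{gl,l^4\},\qquad h=\lfloor gl/B\rfloor,\qquad M=hB .
$$
Then $h=1$ or $B=l^4$. Moreover, $h\le g$ and $\beta S/4\le M\le gl$.

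We specify each scenario by an affine function $V_s(r)$, through
$$
rL_s-A_s=-\tfrac12+\kappa V_s(r).
$$
Here $\kappa>0$ depends only on $\gamma$, and is small enough for all the positions below to lie in $\mathcal B$. Start from the following assignment:

- $gl$ *shortfall* scenarios have $V_s(r)=\gamma(0)+\gamma'(0)r$.
- For each $i$, a *reserve group* of $g$ scenarios has $V_s(r)=l\mu_i(r-\bar r_i)$.
- $2M$ *paired* scenarios, indexed by $(s,e)\in\{1,\dots,M\}\times\{\pm1\}$, have $V\equiv0$.
- All remaining scenarios have $V\equiv0$.

The first three groups contain at most $4\beta S\le S/2$ scenarios. For an index $i$ and a selection $y$, obtain $x_{i,y}\in\mathcal B$ by exchanging the values of $h$ scenarios of reserve group $i$ with those of the paired scenarios $(s_t,e_t)$, $t\le h$.

By (3.6), each of these positions satisfies $\sum_sV_s(r)^+\le gl\,\gamma(r)$, with equality at every $r_k$. Taking $m=-1/2$ in (2.2) gives
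$$
F_\gamma(x_{i,y})\le T_0:=-\tfrac12+\kappa gl/S .
$$

*Step 3: The affine minorants.* Write $\alpha_k=\gamma(r_k)$. For each $k$ and $\sigma$, define $z\in[0,1]^S$ as follows.

- Set $z=1$ on the shortfall scenarios, on the reserve groups $1,\dots,k$, and on the paired scenarios $(s,\sigma_s)$.
- Set $z=0$ on the other reserve groups and on the other paired scenarios.

This prescribes at most $3\beta S\le\alpha_kS$ ones and at most $2\beta S\le(1-\alpha_k)S$ zeros. We can therefore complete $z$ so that $\sum_sz_s=\alpha_kS$. By (2.2),
$$
\psi_{k,\sigma}(A,L):=\frac{\langle z,r_kL-A\rangle}{\alpha_kS}\le R_{r_k}(A,L)\le F(A,L).
$$
At $x_{i,y}$ we obtain
$$
T_0-\psi_{k,\sigma}(x_{i,y})=\frac\kappa{\alpha_kS}\sum_s\big(V_s(r_k)^+-z_sV_s(r_k)\big)=\frac{\kappa h\,l\mu_i|r_k-\bar r_i|}{\alpha_kS}\,D(\sigma,\varsigma_{ki}y). \tag{3.7}
$$
Indeed, only the paired scenarios $(s_t,e_t)$ can contribute to the sum. For $k\ge i$, such a scenario contributes exactly when $\sigma_{s_t}\ne e_t$. For $k<i$, it contributes exactly when $\sigma_{s_t}=e_t$. Since (3.7) vanishes for a suitable $\sigma$, we also have $F(x_{i,y})=T_0$.

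*Step 4: The size bound.* Apply Lemma 2.2.2 to the functions $\psi_{k,\sigma}$ and the positions $x_{i,y}$. Multiply the rows with index $k$ by $\alpha_kS/(\kappa h)$, and divide the columns with index $i$ by $l\mu_i(r_i-\bar r_i)$. This yields (3.1) with
$$
d_{ki}=\frac{|r_k-\bar r_i|}{r_i-\bar r_i}\le Cl,\qquad\eta\le\frac{C\varepsilon lS}h\le C'\varepsilon l^5 .
$$
For $\varepsilon\le cl^{-8}$ with $c$ small, Proposition 3.1.2 applies. It gives $\operatorname{size}_\varepsilon(F)+1\ge c_1lM\ge c_1\beta Sl/4$. ∎

**Corollary 3.2.2.** *Under the assumptions of Theorem 3.2.1 on $\gamma$, for all sufficiently small $\varepsilon>0$ and all $S\ge C\varepsilon^{-1/8}$,*
$$
c\,S\varepsilon^{-1/8}\le\operatorname{size}_\varepsilon(F_\gamma)\le C\,S\varepsilon^{-1}.
$$

*Proof.* For the lower bound, take $l=\lfloor(c/\varepsilon)^{1/8}\rfloor$ in Theorem 3.2.1. For the upper bound, combine (2.1) and (2.2). ∎

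## 4. Lower Bounds for Smooth Utilities

The preceding construction relies on the kink of the AV@R utility. For smooth utilities we use a different mechanism: a single function of $(A,L)$ cannot resolve fine detail of $A-rL$ for many values of $r$ at once.

### 4.1. A Critical Level Function

Let $u\in\mathcal U_0$ be $C^2$ near $0$ with $u''(0)<0$. Consider the common-scale family $u_\theta(x)=\theta u(x/\theta)$, and write $\rho_\theta=\rho_{u_\theta}$. This includes every power-divergence family of [1, Definition 3.2.6].

Choose $\theta_0$ so large that $u$ is $C^2$ on $[-2/\theta_0,2/\theta_0]$, with $0<c_u\le-u''\le C_u$ there.

**Lemma 4.1.1.** *Let $\theta\ge\theta_0$ and $|X_0|\le1$. There is a random variable $Z$ such that, for all $|X|\le1$,*
$$
\frac{c_u}{2\theta}\operatorname{Var}(X-X_0)\le\rho_\theta(X)-\rho_\theta(X_0)+\mathbb E[Z(X-X_0)]\le\frac{C_u}{2\theta}\mathbb E(X-X_0)^2 .
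$$
*If $X_0$ is constant, one can take $Z=1$.*

*Proof.* By the intermediate value theorem, there is $m_0\in[-1,1]$ for which $Z=u_\theta'(X_0-m_0)$ has mean one. This $m_0$ is optimal for $X_0$. For $|m|\le1$, Taylor's formula shows that
$$
-m-\mathbb E\,u_\theta(X-m)-\rho_\theta(X_0)+\mathbb E[Z(X-X_0)]
$$
lies between $c_u/(2\theta)$ and $C_u/(2\theta)$ times $\mathbb E(X-X_0-m+m_0)^2$. Minimize over $m$. ∎

Let $\omega=(\omega^1,\omega^2)$ be uniform on the unit disk $\mathbb D$. Set
$$
A^\circ=\frac{1+\omega^2}2,\qquad T_0=\rho_{\theta_0}(A^\circ),\qquad\kappa=T_0+\frac12,\qquad L^\circ=\kappa\,\frac{1+\omega^1}2,
$$
where the superscripts on $\omega$ denote coordinates. Lemma 4.1.1 and $A^\circ\ge0$ give $\kappa\in(0,1/2]$.

For each $r\in[0,1]$, the map $\theta\mapsto\rho_\theta(A^\circ-rL^\circ)$ is continuous and nonincreasing on $[\theta_0,\infty)$. Its value at $\theta_0$ is at least $T_0$. By Lemma 4.1.1, its limit is $(r\kappa-1)/2<T_0$. We may thus define the *critical level function*
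$$
\gamma(r)=\min\{\theta\ge\theta_0:\rho_\theta(A^\circ-rL^\circ)\le T_0\}.
$$
It is bounded and nondecreasing, it does not depend on $S$, $l$ or $\varepsilon$, and
$$
\rho_{\gamma(r)}(A^\circ-rL^\circ)=T_0\qquad\text{for all }r\in[0,1]. \tag{4.1}
$$

### 4.2. The Lower Bound

From now on, $\omega=(\omega_1,\dots,\omega_S)$ is uniform on $\mathbb D^S$. It defines a position in $\mathcal B$ by applying the formulas for $A^\circ$ and $L^\circ$ in each scenario. Let $e_k$ be the unit vector in the direction $(-\kappa r_k,1)$, and set
$$
P_k=(\langle\omega_s,e_k\rangle)_{s\le S}\in[-1,1]^S .
$$
Then $A-r_kL$ equals a constant plus a multiple of $P_k$, with a factor in $[1/2,1]$. The angle between $e_k$ and $e_{k'}$ lies in $[\kappa|k-k'|/(2l),\pi/4]$.

Put $\zeta=1/l$. We define a noisy version $V_k$ of $P_k$. The pairs $(P_{k,s},V_{k,s})$, $s\le S$, are independent, and each has the law of the projections of a uniform point of $\mathbb D$ on two directions at angle $\zeta$. Given $P_k$, the vector $V_k$ is independent of $\omega$.

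**Lemma 4.2.1.** *For $l\ge2$ and $f\in L^2(\mathbb D^S)$, with $C$ depending only on $\kappa$,*
$$
\sum_{k=1}^l\mathbb E\operatorname{Var}\big(\mathbb E[f\mid P_k]\,\big|\,V_k\big)\le C\log l\;\mathbb Ef^2 .
$$

*Proof.* See Appendix A.2. ∎

**Theorem 4.2.2** (Smooth common-scale families). *Let $u\in\mathcal U_0$ be $C^2$ near $0$ with $u''(0)<0$, and let $\gamma$ be the critical level function. There is $c>0$, depending only on $u$ and $\theta_0$, such that for $l\ge2$, $S\ge l^5$ and $\varepsilon\le cl^{-2}$, every function $F$ on $\mathcal B$ with $F_{\gamma,l}\le F\le F_\gamma$ satisfies*
$$
\operatorname{size}_\varepsilon(F)\ge c\,\frac{S\,l^{1/3}}{\log^2l}.
$$

*Proof.* We may take $\varepsilon=\nu\zeta^2/3$, where the constant $\nu\in(0,1)$ is chosen at the end. We may also assume that $l$ is large in terms of $\nu$.

*Step 1: The factorization.* Call $\omega$ *typical* if the associated position satisfies $F-R_{r_k}\le\varepsilon$ for all $k$. The functions $u_{\gamma(r)}$ are uniformly bounded and uniformly Lipschitz on $[-2,2]$. Apply Hoeffding's inequality to $\mathbb E_S\,u_{\gamma(r)}(A-rL-m)$ for all $r\in[0,1]$ and $m\in[-1,1]$ on the grid of mesh $l^{-3}$. Since $S\varepsilon^2\ge\nu^2l/9$, all these averages are within $\varepsilon/4$ of their means, except with probability $Cl^6e^{-c\nu^2l}$. By (4.1) and (2.1), $\omega$ is therefore typical with probability at least $47/48$ for large $l$.

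For each $k$ and $x\in[-1,1]^S$, let $X_0$ be the value of $A-r_kL$ that corresponds to $P_k=x$. Lemma 4.1.1 then supplies an affine minorant of $R_{r_k}$, and hence of $F$, on $\mathcal B$. Apply Lemma 2.2.2 to these minorants, and set the factors $b_j$ to zero at atypical $\omega$. With $n=\operatorname{size}_\varepsilon(F)+1$, we obtain sums $N_k(x,\omega)=\sum_{j=1}^na_{jk}(x)b_j(\omega)$ such that
$$
c_2\operatorname{Var}_S(x-P_k)\,\mathbf 1_{\{\omega\text{ typical}\}}\le N_k(x,\omega)\le C_2\,\mathbb E_S(x-P_k)^2+\nu\zeta^2 . \tag{4.2}
$$
The constants $c_2,C_2>0$ do not depend on $\nu$. After deleting terms that vanish identically, all factors are bounded. Put $\Gamma=4C_2+1$.

*Step 2: Choice of the regime.* Let $\bar b_j=\mathbb Eb_j$. Partition the set $\{l^{-3}\bar b_j<b_j\le l\bar b_j\}$ into $O(\log l)$ sets $B_{jt}$, on each of which $\underline b_{jt}\le b_j\le2\underline b_{jt}$ for some number $\underline b_{jt}$.

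Since $\sum_t\mathbb P(B_{jt})\le1$, Lemma 4.2.1 yields an index $k$ for which the functions $f_{jt}(x)=\mathbb P(B_{jt}\mid P_k=x)$ satisfy
$$
\sum_{j,t}\mathbb E\operatorname{Var}(f_{jt}(P_k)\mid V_k)\le\frac{Cn\log l}l . \tag{4.3}
$$
Fix this $k$ and drop it from the notation.

Given $V$, let $P'$ be a copy of $P$ that is independent of $\omega$. Conditionally on $V$, both $\omega$ and $P'$ have $S$ independent coordinates. Moreover, $P_s$ and $P'_s$ are uniform on a common interval of half-length $\sqrt{1-V_s^2}\,\sin\zeta$.

Unconditionally, the differences $P'_s-P_s$ are independent, centered and bounded by $2\zeta$. Since $\mathbb EV_s^2=1/4$, they have variance $\frac12\sin^2\zeta$. For large $l$, (4.2) thus gives
$$
\mathbb E\,N(P',\omega)\ge c_2\Big(\frac{\zeta^2}3-\frac{4\zeta^2}{48}\Big)=\frac{c_2\zeta^2}4 . \tag{4.4}
$$

*Step 3: An upper bound for the same expectation.* Set $\delta=l^{-1/3}$ and
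$$
\pi_{jt}=\mathbb P(B_{jt}\mid V)=\mathbb E[f_{jt}(P)\mid V].
$$
Given $V$, make the following definitions.

- $\omega$ is *rare for $j$* if $b_j(\omega)>l\bar b_j$, or if $\omega\in B_{jt}$ for some $t$ with $\pi_{jt}\le\delta$.
- $x$ is *rare for $j$* if $f_{jt}(x)<\pi_{jt}/2$ for some $t$ with $\pi_{jt}>\delta$.

By Markov's inequality, $\omega$ is rare for $j$ with probability at most $1/l+C\delta\log l$. By Chebyshev's inequality and (4.3), the probability that $P'$ is rare for $j$, averaged over $j$, is at most $C\log l/(l\delta^2)$. Both bounds are $O(l^{-1/3}\log l)$.

We now bound three groups of terms $a_j(P')b_j(\omega)$.

(a) *Terms with $b_j(\omega)\le l^{-3}\bar b_j$.* By (4.2) with independent arguments, they contribute at most $l^{-3}\sum_j\mathbb Ea_j(P')\,\bar b_j\le\Gamma\zeta^3$.

(b) *Terms for which $\omega$ or $P'$ is rare.* Fix $V$. On the conditional supports, (4.2) gives
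$$
\frac{N(x,\omega)}{\Gamma\zeta^2}\le\min\Big\{1,\ \nu+\frac{d_H(x,P(\omega))}S\Big\}.
$$
For the terms with rare $P'$, apply Lemma 2.3.1 with $(\xi,\upsilon)=(P,\omega)$. For the terms with rare $\omega$, apply it with $(\xi,\upsilon)=(\omega,P)$, using $d_H(P(\omega),P(\omega'))\le d_H(\omega,\omega')$. Now average over $V$, using the concavity of $\operatorname{ent}$ and of the square root. The two kinds of terms together contribute at most
$$
2\Gamma\zeta^2\Big(2\nu+C_\nu\big(Cn\,l^{-1/3}\log^2l\,/S\big)^{1/2}\Big).
$$

(c) *All other terms.* Here $\omega\in B_{jt}$ for some $t$ with $\pi_{jt}>\delta$, and $\pi_{jt}\le2f_{jt}(P')$. Since $P'$ and $\omega$ are independent given $V$, the conditional contribution is at most
$$
\sum_{j,t}2\underline b_{jt}\,\mathbb E[a_j(P')\,2f_{jt}(P')\mid V]=4\sum_{j,t}\underline b_{jt}\,\mathbb E[a_j(P)\mathbf 1_{B_{jt}}(\omega)\mid V]\le4\,\mathbb E[N(P,\omega)\mid V]\le4\nu\zeta^2 .
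$$

*Step 4: Conclusion.* Comparing (a)–(c) with (4.4) gives
$$
\frac{c_2}4\le\Gamma\zeta+4(\Gamma+1)\nu+2\Gamma C_\nu\big(Cn\,l^{-1/3}\log^2l\,/S\big)^{1/2}.
$$
Choose $\nu$ with $4(\Gamma+1)\nu\le c_2/16$, and take $l$ so large that $\Gamma\zeta\le c_2/16$. The last term is then at least $c_2/8$, which proves the claim. ∎

**Corollary 4.2.3.** *For $u$ and $\gamma$ as in Theorem 4.2.2, all sufficiently small $\varepsilon>0$ and all $S\ge\varepsilon^{-5/2}$,*
$$
\operatorname{size}_\varepsilon(F_\gamma)\ge c\,\frac{S\,\varepsilon^{-1/6}}{\log^2(1/\varepsilon)} .
$$

*Proof.* Take $l=\lfloor(c/\varepsilon)^{1/2}\rfloor$ in Theorem 4.2.2, where we may assume $c\le1$. ∎

## 5. Comparison with Fixed Liabilities

The lower bounds use positions with many different liability vectors. A routine application of sorting networks shows that this is unavoidable.

We use the following result of Goemans [8]; see also [9]. For every $n$ there is a linear system in $(x,x')\in\mathbb R^n\times\mathbb R^n$ and auxiliary variables, with $O(n\log n)$ constraints and two properties. First, $(x,x')$ is feasible when $x'$ is the nondecreasing rearrangement of $x$. Second, in every feasible pair, $x$ is a convex combination of permutations of $x'$.

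**Proposition 5.1.** *Suppose that the utilities $u_{\gamma(r)}$, $r\in[0,1]$, are $\Lambda$-Lipschitz on $[-2,2]$ with $\Lambda\ge1$. For every fixed $L\in[0,1]^S$ and $\varepsilon\in(0,1)$, with $N=\lceil6\Lambda/\varepsilon\rceil$,*
$$
\operatorname{size}_\varepsilon\big(F_\gamma(\cdot,L)\big)=O\big((S+N^4)\log N\big).
$$

*Proof.* Round $L$ to a vector $\widehat L$ with entries in $\{0,1/N,\dots,1\}$. Let $\widehat u_k$ be the secant interpolant of $u_{\gamma(k/N)}$ on $N$ equal cells of $[-2,2]$. Its error is at most $2\Lambda/N$. By (2.1), the function
$$
G(A)=\max_{0\le k\le N}\ \min_{|m|\le1}\big\{-m-\mathbb E_S\,\widehat u_k(A-\tfrac kN\widehat L-m)\big\}
$$
is within $4\Lambda/N$ of $F_\gamma(A,L)$.

Split the scenarios into at most $S/N^3+N+1$ blocks, each of size at most $N^3$ and with constant $\widehat L$. On a block of size $n$, introduce a nondecreasing vector $A'\in[0,1]^n$ linked to $A$ by Goemans's system. Cut $A'$ into at most $N$ consecutive runs of length at most $\lceil n/N\rceil$. Let $A''$ replace each entry by the average of its run. Then $\sum_s|A''_s-A'_s|\le2n/N$.

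For every convex $\Lambda$-Lipschitz function $f$ on $[0,1]$, every feasible $A'$ satisfies
$$
\sum_sf(A''_s)\ge\sum_sf(A'_s)-\frac{2\Lambda n}N\ge\sum_sf(A_s)-\frac{2\Lambda n}N .
$$
If $A'$ is the rearrangement of $A$, Jensen's inequality gives $\sum_sf(A''_s)\le\sum_sf(A_s)$. Hence the minimum of $G(A'')$ over feasible $A'$ is within $2\Lambda/N$ of $G(A)$.

There are $O(S/N^2+N^2)$ run averages, and each needs $O(N^2)$ epigraph inequalities. The sorting systems add $O(S\log N)$ inequalities. ∎

The Lipschitz assumption holds in both Corollary 3.2.2 and Corollary 4.2.3. For these risk measures and $S\ge N^4$, the cost per scenario is thus $O(\log(1/\varepsilon))$ for fixed liabilities, but polynomial in $1/\varepsilon$ for a joint formulation.

## 6. Conclusions

For formulations that are valid jointly in assets and liabilities, the repetition of scenario constraints across recovery regimes cannot be removed. For RecAV@R with equally spaced regimes and a $C^2$ level function with $\gamma''>0$, the known program has optimal order once $S\ge Cl$, even at accuracy $cl^{-8}$. For smooth common-scale families with the critical level function, a polynomial dependence on the number of regimes remains necessary when $S\ge l^5$ and $\varepsilon\le cl^{-2}$.

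Three questions remain open. The first is whether the factor $l^{1/3}/\log^2l$ in Theorem 4.2.2 can be raised to $l$. The second is the optimal exponent of $\varepsilon$ in the two corollaries. The third is the size of RecAV@R formulations for concave level functions, to which our construction does not apply.

## Appendix A. Additional Proofs

### A.1. Proof of Lemma 3.1.1

The Fourier–Walsh expansion of $q_k$ gives
$$
g_k(y)=1+\sum_te_tc_{ks_t}+Q_k(y),
$$
where $Q_k(y)$ collects the coefficients $\widehat q_k(U)$ with $U\subseteq\{s_1,\dots,s_h\}$ and $|U|\ge2$. For $h=1$ the claim follows at once, with $E=\emptyset$.

In general, a set $U$ is contained in $\{s_1,\dots,s_h\}$ with probability at most $B^{-|U|}$. Orthogonality in the signs $e_t$ gives
$$
\mathbb EQ_k^2\le B^{-2}\,\mathbb Eq_k^2\le K/B^2 .
$$
So $|Q_k(\pm y)|\le1/16$ for all $k$ and both signs, except with probability $512\,lK/B^2$.

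Write $c_k=(c_{ks})_s$. Jensen's inequality gives
$$
\exp\|c_k\|^2\le\mathbb E\big[q_k\exp\langle c_k,\sigma\rangle\big]\le K\exp(\|c_k\|^2/2),
$$
and hence $\|c_k\|^2\le2\log K$. Put $v_s=\sum_kc_{ks}^2$, so that $\sum_sv_s\le2l\log K$.

Let $t^*$ be the first index that maximizes $v_{s_t}$. It does not depend on the signs. Set $Y_k=\sum_{t\ne t^*}e_tc_{ks_t}$. Conditionally on the coordinates $s_t$,
$$
\sum_k\mathbb EY_k^4\le3\sum_k\Big(\sum_{t\ne t^*}c_{ks_t}^2\Big)^2\le3\Big(\sum_{t\ne t^*}v_{s_t}\Big)^2\le3\sum_{t\ne t'}v_{s_t}v_{s_{t'}} .
$$
The last step uses $v_{s_t}^2\le v_{s_t}v_{s_{t^*}}$. The right side has expectation at most $12\,l^2\log^2K/B^2$. By Markov's inequality, $|Y_k|\le1/16$ for all $k$, except with probability $Cl^2\log^2K/B^2$.

Let $E$ be the union of the two exceptional sets, and take $(s,e)=(s_{t^*},e_{t^*})$. ∎

### A.2. Proof of Lemma 4.2.1

The projection of a uniform point of $\mathbb D$ on a unit vector has the semicircle law. The Chebyshev polynomials $U_d(\cos\psi)=\sin((d+1)\psi)/\sin\psi$ form an orthonormal basis for this law.

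Let $X$ and $X'$ be the projections on two directions at angle $\phi$. Given $X'=\cos\psi$, the variable $X$ is uniform between $\cos(\psi+\phi)$ and $\cos(\psi-\phi)$. Integration gives the classical identity [15]
$$
\mathbb E[U_d(X)\mid X']=\lambda_d(\phi)U_d(X'),\qquad\lambda_d(\phi)=\frac{\sin((d+1)\phi)}{(d+1)\sin\phi}=\frac1{d+1}\sum_{j=0}^d\cos((d-2j)\phi). \tag{A.1}
$$
For $0<\phi\le\pi/2$ we claim that
$$
1-d^2\phi^2\le\lambda_d(\phi)^2\le\frac1{1+d^2\phi^2/15}. \tag{A.2}
$$

The left inequality follows from $1-\lambda_d\le d^2\phi^2/2$. For the right inequality, put $x=(d+1)\phi$.

- If $x\ge\pi$, then $|\lambda_d|\le\pi/(2x)$ and $4x^2/\pi^2\ge1+3x^2/\pi^2$, which suffices.
- If $x\le\pi$, then $\lambda_d\ge0$. The bound $1-\cos t\ge2t^2/\pi^2$ on $[-\pi,\pi]$ gives $1-\lambda_d\ge2d(d+2)\phi^2/(3\pi^2)\ge d^2\phi^2/15$. Hence $\lambda_d^2\le\lambda_d\le(1+d^2\phi^2/15)^{-1}$.

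For $\mathbf d\in\mathbb N_0^S$, let $|\mathbf d|$ be the Euclidean norm, and set
$$
H_{\mathbf d,k}=\prod_sU_{d_s}(P_{k,s}),\qquad\lambda_{\mathbf d}=\prod_s\lambda_{d_s}.
$$
By (A.1), the spaces $\operatorname{span}\{H_{\mathbf d,k}:k\le l\}$ are mutually orthogonal for distinct $\mathbf d$. Moreover, $\langle H_{\mathbf d,k},H_{\mathbf d,k'}\rangle=\lambda_{\mathbf d}(\phi_{kk'})$, where $\phi_{kk'}$ is the angle between $e_k$ and $e_{k'}$. The same identity gives
$$
\mathbb E\operatorname{Var}\big(\mathbb E[f\mid P_k]\,\big|\,V_k\big)=\sum_{\mathbf d\ne0}\big(1-\lambda_{\mathbf d}(\zeta)^2\big)\langle f,H_{\mathbf d,k}\rangle^2 . \tag{A.3}
$$

Multiplying the bounds (A.2) over the coordinates yields
$$
1-\lambda_{\mathbf d}(\zeta)^2\le\min\{1,|\mathbf d|/l\},\qquad|\lambda_{\mathbf d}(\phi)|\le\frac4{|\mathbf d|\phi}.
$$
Since $\phi_{kk'}\ge\kappa|k-k'|/(2l)$, the Gram matrix of $(H_{\mathbf d,k})_{k\le l}$ has absolute row sums at most $1+Cl\log l/|\mathbf d|$. This also bounds its operator norm.

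Let $f_{\mathbf d}$ be the projection of $f$ on the span of these $l$ functions. Then
$$
\big(1-\lambda_{\mathbf d}(\zeta)^2\big)\sum_k\langle f,H_{\mathbf d,k}\rangle^2\le(1+C\log l)\,\|f_{\mathbf d}\|^2 .
$$
Summing over $\mathbf d$, and using (A.3) and Bessel's inequality, proves the lemma. ∎
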